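# Bayesian Road Tracking in Sparse Random Graphs: A Sharp Rényi Threshold Attained with Sublinear Node Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract** *This paper determines when a road can be tracked through a finite random search space, and how many node expansions are needed. We transfer the model of Coughlan and Yuille from a tree to a random directed graph with $n$ nodes and fixed out-degree. The response distributions are fixed and known, and both endpoints of the road are given. For a road of length $N=n^{\gamma+o(1)}=o(n)$, with $0<\gamma\le1$, the order parameter is a Rényi divergence minus a Rényi entropy, both of order $1/(1+\gamma)$. When it is positive, a polynomial time generalization of A\* recovers the road exactly, with high probability, while expanding only $o(n)$ nodes. The number of expansions has the optimal exponent. When it is negative, no algorithm can tell which of two random road nodes comes first better than by chance, even if almost all the road's arcs can be identified. The two order parameters of Coughlan and Yuille are the two ends of this family. For roads of length proportional to $n$ we find the threshold for recovering almost all arcs, and attain it in polynomial time. Exactly critical parameters are not treated.*

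Keywords: (I) Heuristic Search, (II) Planted Paths, (III) Rényi Divergence, (IV) Phase Transitions, (V) Sublinear Algorithms.

## 1 Introduction

Road tracking [10] asks for a path whose filter responses follow a distribution $P_{on}$, hidden in clutter whose responses follow $P_{off}$. At each step the path takes one of $Q$ turns, drawn from a prior $P_g$. Coughlan and Yuille [5] analyzed A\* search for this problem on a tree and found two order parameters,

$$K_1=D(P_{on}\|P_{off})-H(P_g),\qquad K=2B(P_{on},P_{off})+2B(P_g,U)-\log Q .$$

Here $D$ is Kullback-Leibler divergence, $H$ is entropy, $B$ is Bhattacharyya distance and $U$ is uniform. They proposed that such parameters govern every algorithm, and that search is effective whenever the task can be solved [5],[19]. They also asked how this relates to phase transitions in NP-complete problems [4].

A tree is a limited setting for these questions. Its size is exponential in the length of the road, and a path that leaves the road never returns. Moreover, for the uniform prior the transition on a tree has been located at $K_1=0$ rather than $K=0$ [2],[15].

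We keep the local model but confine it to $n$ nodes, by sending each false arc to a uniformly random node. The two endpoints of the road are given. False paths can now rejoin the road anywhere. Finding the most probable road is NP-hard in the worst case, since it contains the directed Hamiltonian path problem [17].

Let $K_s=D_s(P_{on}\|P_{off})-H_s(P_g)$ be the difference between the Rényi divergence and the Rényi entropy of order $s$. It equals $K$ at $s=1/2$ and tends to $K_1$ as $s\to1$. Let $\rho$ solve $K_{1/(1+\rho)}=0$, with $\rho=0$ if $K_1\le0$. For a road of length $N=n^{\gamma+o(1)}=o(n)$, with $0<\gamma\le1$, we prove the following.

1. **If $K_{1/(1+\gamma)}>0$, the road can be recovered exactly in polynomial time.** The optimal number of node expansions, for any fixed success probability, is $N^{\max(1,1/\rho)+o(1)}$. This number is $o(n)$, and it is $\Theta(N)$ when $K>0$.
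2. **If $K_{1/(1+\gamma)}<0$, the order of the road is lost.** An observer with the whole graph and unlimited time cannot order two random road nodes with probability better than $1/2+o(1)$. Yet when $K_1>0$ the set of road arcs can still be found with $o(N)$ errors.

So $K$ is the exact threshold for roads of length $n^{1-o(1)}=o(n)$, and $K_1$ is the limiting threshold for short roads. Away from criticality, a road in this range can be recovered if and only if it can be recovered from a vanishing fraction of the graph. For $N\sim\delta n$ and $P_{on}\ne P_{off}$ we also find the threshold for recovering almost all arcs, and attain it in polynomial time.

The closest work on planted paths is that of Massoulié, Stephan and Towsley [16]. They treat an unweighted path in an undirected sparse random graph and measure overlap with its node set. Their threshold is mean degree one for every exponent $0<\gamma<1$, so the dependence on $\gamma$ does not appear. Thresholds are also known for hidden Hamiltonian cycles [3], weighted perfect matchings [7], unweighted cycles on $\delta n$ nodes [9], and almost exact recovery of sparse structures in weighted complete graphs [11]. Our result for $N\sim\delta n$ is a weighted, directed counterpart of [9]. We know of no earlier result giving the threshold or the expansion count in items 1 and 2.

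Several ideas come from coding theory. The exponent $\rho$ is the analogue of the Pareto exponent of sequential decoding, and our lower bounds use a rare burst of bad data as Jacobs and Berlekamp did [12]. The same exponent appears in Viterbi's error bound for trellis codes [18]. In a trellis, however, every node has a known depth, so order cannot be lost and shortcuts do not exist. We also use Gallager's fractional moment device [8], and the assignment relaxation familiar from the travelling salesman problem [14],[3].

Section (2) defines the model and section (3) gives two moment bounds. Section (4) recovers the road from the whole graph, and section (5) does so with few expansions. Section (6) proves the lower bounds and collects the results in Theorem 7. Section (7) treats roads of linear length.

## 2 Mathematical Formulation of Road Tracking on a Graph

Fix $Q\ge2$, a distribution $P_g$ on the turns $\{1,\dots,Q\}$, and distributions $P_{on},P_{off}$ on a finite alphabet. All three are strictly positive. Logarithms are natural and limits are taken as $n\to\infty$.

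The graph $G$ has $n$ nodes. An *arc* is a pair $e=(v,q)$, with *tail* $v$ and *turn* $q$. Each arc has a *head*, which is a node, and a *response* $y_e$.

The road $X$ visits distinct, uniformly random nodes $x_0,\dots,x_N$. Its turns $q_i$ are drawn independently from $P_g$. The *true arc* $e_i=(x_{i-1},q_i)$ has head $x_i$ and a response drawn from $P_{on}$. Every other arc is *false*, with a uniformly random head and a response drawn from $P_{off}$. All these choices are independent. Loops and parallel arcs are allowed.

An algorithm knows $n,N,x_0,x_N$ and the three distributions. It may *expand* any node, which reveals the heads and responses of the $Q$ arcs leaving it. Arithmetic on rewards has unit cost.

The *reward* of an arc with turn $q$ and response $y$ is

$$w=\log P_g(q)+\log\frac{P_{on}(y)}{P_{off}(y)} .$$

This is the reward of [5] minus $\log Q$. Rewards add over sets of arcs, and we write $S_i=w(e_1)+\dots+w(e_i)$. The posterior is proportional to $e^{w}$ on self-avoiding paths of $N$ arcs from $x_0$ to $x_N$.

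Define

$$\Phi(s)=\sum_qP_g(q)^s\sum_yP_{on}(y)^sP_{off}(y)^{1-s},\qquad K_s=-\frac{\log\Phi(s)}{1-s}.$$

For a false arc, summed over its possible turns, and for a true arc, we have respectively

$$\sum_q\mathbb E\,e^{sw}=\Phi(s),\qquad \mathbb E\,e^{-sw}=\Phi(1-s).\tag{1}$$

The function $\Phi$ is strictly convex, with $\Phi(0)=Q$, $\Phi(1)=1$ and $\Phi'(1)=K_1=\mathbb E\,w(e_1)$. Hence there is a unique $\rho\ge0$ such that

$$\Phi\big(\tfrac1{1+r}\big)<1\ \text{ for }0<r<\rho,\qquad \Phi\big(\tfrac1{1+r}\big)>1\ \text{ for }r>\rho.\tag{2}$$

We have $\rho>0$ exactly when $K_1>0$, and $\rho>1$ exactly when $K>0$.

For example, take $P_{on}=(0.1,0.1,0.3,0.5)$ and $P_{off}=(0.5,0.3,0.1,0.1)$ from [5], with two equally likely turns. Then $\rho\approx0.31$. Roads can be tracked up to length about $n^{0.31}$, at a cost of about $N^{3.3}$ expansions.

## 3 Moment Bounds

A *false path* is a walk made of one or more distinct false arcs. Our upper bounds count false paths that compete with parts of the road. Averaging this count over the road would give too much weight to very unlikely roads. We therefore average over the clutter first, and then take a fractional moment over the road.

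**Theorem 1.** *(i) Fix the road, a number $s>0$, nodes $u_i,v_i$ and lengths $l_i\ge1$, for $i=1,\dots,k$. Consider the families of arc-disjoint false paths $P_1,\dots,P_k$ in which $P_i$ has $l_i$ arcs and runs from $u_i$ to $v_i$. Then*

$$\mathbb E\Big[\sum_{P_1,\dots,P_k}e^{s\sum_iw(P_i)}\ \Big|\ \text{road}\Big]\le\prod_{i=1}^k\frac{\Phi(s)^{l_i}}{n}.$$

*(ii) Let $0<r\le1$ and $r<\rho$, and put*

$$s=\frac1{1+r},\qquad A=\sum_{l\ge1}\Phi(s)^l<\infty,\qquad Z=\sum_{0\le a<b\le N}e^{-s(S_b-S_a)}.\tag{3}$$

*Then $\mathbb E\,Z^r\le AN$.*

Proof. (i) There are at most $n^{l_i-1}$ choices for the intermediate nodes of $P_i$. Since all the arcs are distinct, they have the required heads with probability $\prod_in^{-l_i}$. Summing over turns and averaging over responses gives $\Phi(s)$ per arc, by equation (1).

(ii) Since $r\le1$, we have $Z^r\le\sum_{a<b}e^{-rs(S_b-S_a)}$. Since $1-rs=s$, each term has mean $\Phi(s)^{b-a}$. Each length occurs at most $N$ times. ∎

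Sections (4) and (5) keep the notation (3) and repeatedly use the inequality $\min(1,x)\le x^r$. In those sections $C$ denotes a constant depending only on $r$ and the distributions.

## 4 Graph Search: The Assignment Relaxation

We first allow the algorithm to read the whole graph. It maximizes the reward over a larger class of objects than paths.

### 4.1 Covers and Chains

A *cover* is a set $F$ of arcs with distinct tails and distinct heads, such that $x_0$ is a tail but not a head, and $x_N$ is not a tail. It is a node-disjoint union of paths and cycles. The first nodes of the paths are its *starts* and their last nodes are its *ends*. A node is *on* $F$ if it is a head or a tail of $F$. The cover is *complete* if its only path runs from $x_0$ to $x_N$.

To compare $F$ with the road, cut the road at every node on $F$. The resulting segments that are not arcs of $F$ are the *stretches*. We write $[a,b]$ for the segment from $x_a$ to $x_b$.

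Next discard the cycles of $F$ that avoid the road, and cut the rest of $F$ at every road node. The resulting segments that are not true arcs are the *excursions*. They are arc-disjoint false paths.

We *link* a stretch and an excursion when they have the same first node, and also when they have the same last node. Two facts follow from the definitions.

- An excursion that begins or finishes at a road node is linked there to exactly one stretch.
- A stretch is linked to one excursion at its first node, unless that node is an end. It is linked to one at its last node, unless that node is a start or is $x_N$ and not on $F$.

So stretches and excursions alternate along disjoint chains. A closed chain is called a *ring*. If $F$ is complete then every chain is a ring. Replacing the excursions of a ring by its stretches gives another complete cover.

### 4.2 Probability of Error

A complete cover of maximum reward is found by solving an assignment problem. The rows are the nodes other than $x_N$ and the columns are the nodes other than $x_0$. Row $v$ may be assigned to the head of one of its arcs, earning that arc's reward. It may instead be assigned to column $v$ with reward zero, which leaves $v$ unused. We output the path of the optimal cover.

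**Theorem 2.** *If $0<r\le1$ and $r<\rho$, this polynomial time algorithm fails to return the road with probability at most $CNn^{-r}$.*

Proof. If the optimal cover does not contain the road, it has a stretch and hence a ring. Write the stretches of the ring as $[a_i,b_i]$, with excursion $P_i$ running from $x_{a_{i+1}}$ to $x_{b_i}$, indices being taken modulo $k$. Optimality gives

$$\sum_iw(P_i)\ge\sum_i(S_{b_i}-S_{a_i}).$$

By Markov's inequality and Theorem 1(i), the probability of such a ring, given the road, is at most $\sum_{k\ge1}(AZ/n)^k$. It is therefore at most $\min(1,2AZ/n)\le(2AZ/n)^r$. Now apply Theorem 1(ii). ∎

**Comment** Outside the exceptional event, every other path from $x_0$ to $x_N$ has smaller reward than the road. So the algorithm also solves the maximum a posteriori problem on these instances.

## 5 Graph Search: A\* with Covers

Ordinary A\* meets a new obstacle on a finite graph. Once $N\gg\sqrt n$, many false arcs lead from the road to a much later part of it. A search that takes such a shortcut goes on collecting good rewards and has no reason to turn back. We therefore grow several paths from random seeds and let them compete for nodes.

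### 5.1 The Algorithm

The parameters are a budget $T\le n$ and a penalty $\Lambda>0$. Put

$$\xi=e^{-s\Lambda},\qquad \sigma=\xi T/n .$$

Each node other than $x_0,x_N$ is a *seed*, independently with probability $\sigma$. The *charge* $\chi(u)$ is zero if $u$ is a seed or $x_0$, and is $\Lambda$ otherwise.

A cover is *feasible* if all its tails have been expanded and none of its ends has. Its *value* is its reward minus the charges of its starts. The node $x_N$ is never expanded. Thus a feasible cover always exists, namely the road up to its first unexpanded node.

1. Expand $x_0$ and the seeds.
2. Compute a feasible cover $F$ of maximum value.
3. If $F$ has an end other than $x_N$, expand one such end and return to step 2. Otherwise output the path of $F$.

The algorithm gives up if it reaches $T$ expansions.

Step 2 is an assignment problem of size $O(T)$. The rows are the expanded nodes, with the same options as in section (4.2). Columns may now be left unassigned, and an unassigned column $u$ costs $\chi(u)$ if $u$ is expanded.

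On a tree, with no seeds and $\Lambda=\infty$, the cover is a single path. The algorithm is then the A\* search of [5] with heuristic $\log Q$ per arc, which is the stack algorithm of sequential decoding [13].

### 5.2 Bounding the Number of Expansions

Suppose step 3 selects an end $v$ that is off the road. Let $P_0$ be the excursion finishing at $v$. We call the expansion *attached* if $P_0$ begins on the road, and *detached* otherwise.

*Attached expansions.* Call a stretch *open* if it contains an unexpanded node that is not on $F$. Follow the chain $P_0,I_1,P_1,I_2,\dots$ of excursions and stretches. Here $I_i$ begins where $P_{i-1}$ begins, and $P_i$ finishes where $I_i$ finishes. Since $v$ is off the road, this chain is not a ring. Stop at the first of the following events.

- The stretch $I_k$ is open. In this case truncate it at its first unexpanded node.
- The stretch $I_k$ finishes at a start of $F$.
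- The excursion $P_k$ begins at a start of $F$ that is off the road.

Remove from $F$ the excursions met, and add the stretches met. The result is feasible and has no new start. Hence the total reward of these excursions is at least that of these stretches.

We count all configurations in the whole graph that satisfy this inequality, using Theorem 1(i). Each stretch contributes a factor $Z$. Each of $P_1,\dots,P_{k-1}$ contributes $A/n$. The path $P_0$, and $P_k$ if present, has one free endpoint and contributes $A$. Given the road, the expected number of attached expansions is therefore at most

$$A(1+A)Z\sum_{k\ge1}(AZ/n)^{k-1}.$$

This is at most $CZ$ when $AZ\le n/2$. Since $T\le n$, Markov's inequality gives

$$\Pr\{\text{at least }T/4\text{ attached expansions}\}\le\mathbb E\min(1,CZ/T)\le CNT^{-r}.\tag{4}$$

*Detached expansions.* Now $P_0$ is an entire path of $F$, with some start $u$. We have $w(P_0)\ge\chi(u)$, since otherwise deleting $P_0$ would improve $F$. Every expansion creates a new possible start, so we must rule out a cascade.

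Consider the self-avoiding paths $P$ with at least one arc that avoid all road nodes, and in which exactly the last node is unexpanded. Writing $u_P$ for the first node of $P$, define the potential

$$M=\sum_Pe^{s\{w(P)-\chi(u_P)\}}.$$

Let $M(v)$ be the contribution of the paths finishing at $v$. A detached expansion has $M(v)\ge1$. Also $\sum_Pe^{sw(P)}\le M/\xi$.

Condition on the road, the seeds and all earlier expansions. Expanding a road node leaves $M$ unchanged. Expanding any other node $v$ removes $M(v)$ and creates new paths. Each new path consists of an old path into $v$, a new arc, and an old path leaving the head of that arc. Either old path may be empty. The head is uniform, so the expected new contribution is at most

$$\{M(v)+e^{-s\chi(v)}\}\,\Phi(s)\Big(1+\frac{M}{\xi n}\Big).$$

Put $\theta=(1+\Phi(s))/2<1$ and $\kappa=\xi(\theta/\Phi(s)-1)$. While $M\le\kappa n$, the expected change in $M$ is at most

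$$-(1-\theta)M(v)+e^{-s\chi(v)}.$$

Stop when the algorithm stops or when $M$ first exceeds $\kappa n$. The sum of the terms $e^{-s\chi(v)}$ has mean at most $\sigma n+\xi T=2\xi T$. Since $M$ is initially zero, at the stopping time we have

$$\mathbb E\,M+(1-\theta)\,\mathbb E\{\text{number of detached expansions}\}\le2\xi T.$$

Hence

$$\Pr\{\text{at least }T/4\text{ detached expansions}\}\le C\xi+CT/n.\tag{5}$$

There are at least $T/4$ seeds with probability at most $4\xi$, and at most $N$ road nodes are expanded. So for $T>4N$, equations (4) and (5) give

$$\Pr\{\text{the algorithm gives up}\}\le C(\xi+T/n+NT^{-r}).\tag{6}$$

### 5.3 Probability of a Wrong Answer

The algorithm might finish after skipping part of the road. We show that the seeds make this unlikely.

Put $\eta=K_1/2>0$. Extend the walk $S_i$, and the seed marks along the road, to all indices by independent sampling. Call an index $d$ *strong* if it carries a seed mark and $S_j-S_d\ge\eta(j-d)$ for every $j>d$. Let $d(c)$ be the first strong index after $c$. We claim that

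$$\mathbb E\{d(c)-c\}\le C/\sigma.\tag{7}$$

The walk $S_j-\eta j$ has bounded steps and positive drift. So it stays nonnegative with positive probability. By Hoeffding's inequality, its first negative time has finite mean on the event that this time is finite.

Test the first marked index after $c$. If the test fails at index $j$, test the first marked index after $j$, and so on. These trials are independent and identically distributed. Each succeeds with a fixed positive probability and advances by $1/\sigma+O(1)$ on average. This proves (7).

Suppose the algorithm outputs a wrong path. The final cover $F$ is complete, so it has a ring. We modify $F$ by removing the excursions of the ring and adding those of its stretches that are not open. For each open stretch $[a,b]$, with first unexpanded node $x_c$, we add $[a,c]$ and proceed as follows.

- If $d(c)\ge b$, we add nothing more. Then $x_b$ becomes a start, at a charge of at most $\Lambda$, unless $b=N$, when there is no charge.
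- If $d=d(c)<b$, we also add $[d,b]$. Its start is a seed and so is free.

In the second case the nodes $x_d,\dots,x_{b-1}$ have all been expanded. Otherwise we could have improved $F$ by adding the road from $x_d$ to the next unexpanded node. So the modified cover is feasible.

Define $R(c,b)=-\Lambda$ for $b\le d(c)$, and $R(c,b)=\eta(b-d(c))$ for $b>d(c)$. Optimality of $F$ gives

$$\sum_iw(P_i)\ \ge\sum_{\text{not open}}(S_b-S_a)+\sum_{\text{open}}\{S_c-S_a+R(c,b)\}.$$

We now count rings as in Theorem 2, conditioning on the road and the marks, and summing also over the possible indices $c$. This replaces $Z$ by

$$Z'=Z+\sum_{0\le a<c\le N}e^{-s(S_c-S_a)}V_c,\qquad V_c=\sum_{b>c}e^{-sR(c,b)}\le\frac{d(c)-c}{\xi}+C.$$

The variable $V_c$ depends only on steps and marks after $c$, so it is independent of $S_c-S_a$. Its mean is at most $C/(\xi\sigma)$, by (7). The proof of Theorem 1(ii), with Jensen's inequality, gives $\mathbb E\,Z'^r\le CN(\xi\sigma)^{-r}$. Therefore

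$$\Pr\{\text{wrong answer}\}\le\mathbb E(2AZ'/n)^r\le CN(\xi^2T)^{-r}.\tag{8}$$

In equations (6) and (8), first choose $\xi$ small and then take $T$ to be a large multiple of $N^{1/r}$. We have proved:

**Theorem 3.** *Let $0<r\le1$, $r<\rho$ and $N^{1/r}=o(n)$. For every $\epsilon>0$ there are constants $\Lambda$ and $C_\epsilon$ such that the algorithm with budget $T=\lceil C_\epsilon N^{1/r}\rceil$ returns the road with probability at least $1-\epsilon$, for all large $n$. It solves at most $T$ assignment problems, each of size $O(T)$.*

## 6 Lower Bounds for Any Algorithm

A long road contains windows in which it looks no better than a great many false paths. We show that such a window is expensive to cross. When there are far more than $n$ of these false paths, we show that the observer cannot even tell where the road emerges. Throughout this section $N\to\infty$ and $N=o(n)$.

### 6.1 Faint Windows

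Fix $r>\rho$ and put $s=1/(1+r)$, so that $\Phi(s)>1$. A *word* is a sequence of pairs (turn, response). We write $P_{off}(\omega)$ for the probability of the responses of the word $\omega$ under $P_{off}$.

For a type class $\mathcal W$ of words of length $h$, let $p$ be the probability that $h$ consecutive true arcs carry a word in $\mathcal W$. Let $m=\sum_{\omega\in\mathcal W}P_{off}(\omega)$.

Let the type tend, as $h\to\infty$, to $\phi(q,y)=P_{off}(y)e^{sw}/\Phi(s)$, and let $\bar w$ be the mean reward under $\phi$. A type class has size $e^{hH(\text{type})+O(\log h)}$ [6]. It follows that

$$h^{-1}\log m\to\log\Phi(s)-s\bar w,\qquad h^{-1}\log p\to\log\Phi(s)+(1-s)\bar w.$$

Since $1-s=rs$, we obtain $h^{-1}\log(pm^r)\to(1+r)\log\Phi(s)>0$. Fix $h$ and $\mathcal W$ with $pm^r>1$. In particular $m>1$.

Choose $\lambda$ with $\lambda\log(1/p)<1<r\lambda\log m$. Put $t=\lfloor\lambda\log N\rfloor$ and $\ell=th$. Then for some $\epsilon_0>0$ and all large $N$,

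$$(N/\ell)\,p^t\to\infty,\qquad m^t\ge N^{1/r+\epsilon_0}.\tag{9}$$

Divide the road into consecutive windows of $\ell$ arcs, followed by a remainder. Each window consists of $t$ blocks of $h$ arcs. It is *faint* if every block carries a word in $\mathcal W$. By (9), for any fixed $k$ there are at least $k$ faint windows with probability tending to one. We condition on this event.

Choose $k$ faint windows uniformly at random, and erase their arcs and interior nodes. Let $\mathcal R$ be the ordered list of the $k+1$ remaining *pieces*, with their nodes, turns and responses. Let $\Gamma$ denote the $k$ erased paths, which we call *bridges*.

Given $\mathcal R$, the blocks of the bridges are independent and uniform on $\mathcal W$. Their interior nodes are sampled without replacement from the nodes outside the pieces. At least $\nu=n-N-1$ nodes are available at every draw.

Let $P_0$ be the law of the graph in which the pieces are planted and all other arcs are false. Given $\mathcal R$ and $\Gamma$, the density of the graph with respect to $P_0$ is

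$$L_\Gamma=\mathbf 1\{\Gamma\text{ is present in }G\}\prod_{e\in\Gamma}\frac n{P_{off}(y_e)}.\tag{10}$$

### 6.2 The Cost of Crossing a Window

**Theorem 4.** *Let $N\to\infty$, $N=o(n)$ and $r>\rho$. Any adaptive randomized algorithm making at most $\max\{N^{1/r},N/(2Q+2)\}$ expansions returns the road with probability tending to zero.*

Proof. We may fix the algorithm's random choices. Suppose it makes at most $T\le N^{1/r}$ expansions. Take $k=1$ and reveal $\mathcal R$, so that only the bridge has to be found.

Each possible bridge has prior probability at most $|\mathcal W|^{-t}\nu^{1-\ell}$. Its word $\omega$ satisfies $|\mathcal W|^tP_{off}(\omega)=m^t$. By (10), the probability of success is at most

$$n(n/\nu)^\ell m^{-t}\;P_0\{\text{the output is a bridge present in }G\}.$$

Let the algorithm also expand the tail of the last arc of its proposed bridge. If that bridge is present, then one of $T+1$ expansions has revealed a false arc whose head is the first node of the second piece. Under $P_0$ this has probability at most $Q(T+1)/n$. Since $(n/\nu)^\ell=N^{o(1)}$, equation (9) shows that the probability of success tends to zero.

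Now suppose $T\le N/(2Q+2)$. The algorithm sees at most $N/2+2$ nodes, so its answer must contain an unseen node. Permuting the unseen nodes changes neither its observations nor the probability of the instance. Hence it succeeds with probability $O(1/n)$. ∎

### 6.3 The Order of the Road Is Lost

Failure of exact recovery might mean only a few wrong arcs. The next theorem shows that the failure is global.

**Theorem 5.** *Let $N=o(n)$ and $\log N/\log n\to\gamma>\rho$. Let $I,J$ be independent and uniform on $\{0,\dots,N\}$. Any rule that is given $G,x_0,x_N,x_I,x_J$ decides correctly whether $I<J$ with probability at most $1/2+o(1)$.*

Proof. Choose $\rho<r<\gamma$ in section (6.1). Then $m^t\ge n^{1+\epsilon_1}$ for some $\epsilon_1>0$. Fix $k$, and suppose bridge $i$ runs from $u_i$ to $v_i$.

For a permutation $\pi$, let $P_\pi$ be the law of the graph, given $\mathcal R$, when the random bridges run from $u_i$ to $v_{\pi(i)}$ instead. Appendix 1 proves that, uniformly in $\mathcal R$,

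$$\max_{\pi,\pi'}\|P_\pi-P_{\pi'}\|_{TV}\to0.\tag{11}$$

Let $\mathcal R^*$ list the $k-1$ middle pieces in reverse order, without changing the direction of any piece. The windows are independent and identically distributed, the node labels are exchangeable, and the erased windows were chosen uniformly among the faint ones. So $\mathcal R^*$ has the same law as $\mathcal R$.

The law of a graph whose ordered pieces are $\mathcal R^*$ is one of the $P_\pi$. By (11), the pairs $(\mathcal R,G)$ and $(\mathcal R^*,G)$ are therefore within $o(1)$ in total variation.

Up to an error $o(1)$, we may draw the two test nodes from the union of the pieces, which is the same for both lists. So the rule is correct for $\mathcal R$ and for $\mathcal R^*$ with the same probability, up to $o(1)$.

If the test nodes lie in different middle pieces, the rule cannot be correct for both lists. The erased windows form a uniformly random $k$-subset of all windows, so this event has probability at least $1-6/(k+2)-o(1)$. Hence the rule is correct with probability at most $1/2+3/(k+2)+o(1)$. Let $k\to\infty$. ∎

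### 6.4 The Arcs Remain Visible

Theorem 5 applies even when nearly every arc of the road can be recognized.

**Theorem 6.** *If $K_1>0$, $N=o(n)$ and $N/\log n\to\infty$, a polynomial time algorithm finds a set of arcs $\hat X$ with $\mathbb E|\hat X\triangle X|=o(N)$.*

Proof. Put $\eta=K_1/2$ and $l=\lceil2\eta^{-1}\log n\rceil$. Accept an arc $e$ if it is the middle arc of a self-avoiding path of $2l+1$ arcs in which every subpath containing $e$, of any length $j$, has reward at least $\eta j-L$. There are only polynomially many paths to examine.

Apart from $2l$ arcs near the endpoints, a true arc is rejected with probability at most $\sum_jj\Pr\{S_j<\eta j-L\}$. This tends to zero as $L\to\infty$.

If a false arc is accepted, consider the maximal run of false arcs around it in the accepting path. Either this run has more than $l$ arcs, or it joins two road nodes. By Theorem 1(i) with $s=1$, the expected number of accepted false arcs is at most

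$$n\sum_{j>l}je^{L-\eta j}+\frac{(N+1)^2}n\sum_{j\ge1}je^{L-\eta j}=O\big(e^L(1+N^2/n)\big).$$

Let $L\to\infty$ slowly. ∎

We can now collect our results.

**Theorem 7.** *In the model of section (2), let $N=o(n)$ and $\log N/\log n\to\gamma\in(0,1]$.*

*(i) If $K_{1/(1+\gamma)}>0$, the road can be recovered exactly in polynomial time with probability tending to one. For any fixed success probability in $(0,1)$, the least sufficient number of expansions is $N^{\max(1,1/\rho)+o(1)}$. It is $o(n)$, and it is $\Theta(N)$ if $K>0$.*

*(ii) If $K_{1/(1+\gamma)}<0$, every algorithm recovers the road with probability tending to zero, and orders two random road nodes correctly with probability at most $1/2+o(1)$. If also $K_1>0$, the set of road arcs can nevertheless be found with $o(N)$ expected errors.*

Proof. By (2), the two cases are $\gamma<\rho$ and $\gamma>\rho$. In case (i), apply Theorems 2 and 3 with $r=1$ if $\rho>1$, and otherwise with $r\in(\gamma,\rho)$ close to $\rho$. Theorem 4 gives the matching lower bound. In case (ii), apply Theorem 4 with $\rho<r<\gamma$, which permits expanding all $n$ nodes. Then apply Theorems 5 and 6. ∎

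## 7 Roads of Linear Length

When the road occupies a positive fraction $\delta$ of the nodes, false paths meet it after a few steps and the order parameter changes. Put $\beta=\Phi(1/2)$ and $\beta_0=\sum_y\sqrt{P_{on}(y)P_{off}(y)}$. Define

$$\alpha_1=\sqrt{\delta(\beta^2-\beta_0^2)},\qquad\alpha_2=\beta\sqrt{1-\delta},\qquad K(\delta)=-2\log(\alpha_1+\alpha_2).$$

Then $K(\delta)\to K$ as $\delta\to0$. The case $\delta=1$ includes a hidden Hamiltonian path and parallels the planted matching threshold [7]. The counting below is a weighted version of the generating function of [9]. In the converse, a coding argument replaces the construction of long cycles used in [7],[9].

**Theorem 8.** *Let $N/n\to\delta\in(0,1]$ and $P_{on}\ne P_{off}$. If $K(\delta)>0$, a single assignment problem yields a cover $F$ with $\mathbb E|F\triangle X|=O(1)$. If $K(\delta)<0$, every estimator $\hat X$ of the set of road arcs has $\mathbb E|\hat X\triangle X|=\Omega(n)$.*

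Proof. Suppose $K(\delta)>0$. Add $2\log z$ to the reward of every arc, and let $F$ be an optimal complete cover. The *gain* of a set of arcs is the reward of its false arcs minus that of its true arcs. The set $F\triangle X$ is a union of rings and of cycles avoiding the road, and each has nonnegative gain.

We bound their expected number by summing $e^{\text{gain}/2}$, now averaging over the road as well. By (1), a true arc contributes $\beta/z$ and a false arc contributes $\beta z$. The exception is the pair of arcs leaving the first node of a stretch. These have different turns, so together they contribute $\beta^2-\beta_0^2$.

After allowing for the probabilities of the heads, the position of each stretch contributes at most $N/n$. Each interior node of an excursion contributes at most $1-N/n$. So the rings with $k$ stretches contribute at most $(g+o(1))^k$, where

$$g=\frac{\alpha_1^2}{(1-\beta/z)(1-(1-\delta)\beta z)},$$

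provided both factors in the denominator are positive. The cycles of length $l$ avoiding the road contribute at most $((1-\delta)\beta z+o(1))^l$.

For $\delta<1$ take $z=(1-\delta)^{-1/2}$, which gives $g=\alpha_1^2/(1-\alpha_2)^2<1$. For $\delta=1$ take $z$ large. The inequalities are strict, so the sums stay bounded when each arc receives an extra factor slightly above one. This absorbs the sizes of the components and proves the first claim.

Suppose $K(\delta)<0$, and return to the original rewards. Appendix 2 constructs a set $Y$ of $N-1$ arcs of $G$, forming at most two paths and any number of cycles, all node-disjoint, such that

$$\mathbb E\{w(Y)-w(X)\}=\Omega(n).\tag{12}$$

Write $(n)_j=n!/(n-j)!$. Let $\mathcal N$ be the number of ways to choose the (tail, head) pairs of such a set. The heads are obtained from the tails by replacing at most two nodes, so $\mathcal N\le(n+1)^4(n)_{N+1}$.

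Let $P_\emptyset$ be the law of a graph of false arcs only. The joint law of the road and the graph, and the law obtained by planting a uniformly chosen structure of the new kind instead, are

$$P(X,G)=\frac{n^Ne^{w(X)}}{(n)_{N+1}}P_\emptyset(G),\qquad \tilde P(Y,G)=\frac{n^{N-1}e^{w(Y)}}{\mathcal N}P_\emptyset(G).$$

Gibbs' inequality gives $H(G)\le-\mathbb E\log\tilde P(G)\le-\mathbb E\log\tilde P(Y,G)$. Hence

$$H(X|G)=H(X,G)-H(G)\ge\mathbb E\{w(Y)-w(X)\}-O(\log n)=\Omega(n).$$

Revealing the endpoints reduces this by at most $2\log n$. An estimator that misclassifies an expected fraction $\epsilon\le1/2$ of the $Qn$ arcs bounds the remaining entropy by $Qn$ times the binary entropy of $\epsilon$. So $\epsilon$ is bounded away from zero. ∎

## 8 Conclusion

On a sparse random graph, one exponent controls both the cost of search and the possibility of inference. When $0<\rho<1$, crossing the faintest window of the road takes about $N^{1/\rho}$ expansions. Once this exceeds the size of the graph, the data no longer say how the pieces of the road are joined. For roads of length $n^{\gamma+o(1)}=o(n)$, and away from criticality, this gives a precise form of the proposal in [5] that search is effective whenever the problem can be solved. It also places both order parameters of [5] on a single curve.

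We have not treated the critical cases or graphs with planar geometry. Our lower bound on expansions assumes that an expansion reveals only outgoing arcs. The search of section (5) has the optimal exponent in expansions, but we have proved only a polynomial bound on its running time.

## Appendix 1: The Second Moment Bound

We prove equation (11). Constants may depend on $k$ and $\mathcal W$. Let $L_\pi=dP_\pi/dP_0$, which is the average of (10) over the bridges. It suffices to show that

$$\mathbb E_0[L_\pi L_{\pi'}]=c_n+o(1),\tag{13}$$

with $c_n$ independent of $\pi$ and $\pi'$. Indeed, (13) gives $\mathbb E_0(L_\pi-L_{\pi'})^2\to0$.

Draw independent systems of bridges $\Gamma,\Gamma'$ for $\pi,\pi'$. The left side of (13) is the mean of $\Delta=\mathbb E_0[L_\Gamma L_{\Gamma'}]$. This is zero if the two systems give some arc different heads or responses. Otherwise it is the product of $n/P_{off}(y_e)$ over their common arcs.

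When $\Delta\ne0$, divide the intersection of the two systems into *runs*. These are the maximal common subpaths of a bridge of $\Gamma$ and a bridge of $\Gamma'$. An isolated common interior node counts as a run of length zero. A *pattern* lists the lengths of the runs and their positions in both systems.

Suppose a run has $j$ arcs, and $\tau\in\{0,1,2\}$ of its endpoints are among the terminals $u_i,v_i$. Given $\Gamma$, it prescribes $j+1-\tau$ interior nodes of $\Gamma'$. Each costs a factor of at most $1/\nu$ in probability.

The run also contains at least $j/h-2$ whole blocks of $\Gamma'$. Each such block has a prescribed word $\omega$ with probability either zero or $1/|\mathcal W|=P_{off}(\omega)/m$. The other arcs of the run number fewer than $2h$, so their factors $1/P_{off}$ have a bounded product.

The contribution of a pattern to the mean of $\Delta$ is therefore at most the product, over its runs, of the weights

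$$C\,n^{\tau-1}(n/\nu)^jm^{-j/h}.$$

Recall that $m>1$, $n/\nu\to1$ and $\ell=O(\log n)$. Summing over possible runs gives the following totals.

- Runs with $\tau=0$ have total weight $O(\ell^2/n)$.
- Runs with $\tau=2$ have $j=\ell$ and total weight $n^{1+o(1)}m^{-t}=o(1)$.
- Runs with $\tau=1$ have total weight $O(1)$, since their positions are fixed by their terminals. Those longer than $\ell/3$ have total weight $o(1)$.

Call a run *regular* if $\tau=1$ and $j\le\ell/3$. The patterns containing an irregular run contribute at most the total weight of irregular runs, multiplied by the exponential of the total weight of all runs. This is $o(1)$.

In the remaining patterns, the two systems share only short initial segments at the $u_i$ and short final segments at the $v_i$. Cut every bridge after $\lfloor t/2\rfloor$ blocks, assigning the cut node to the first half. Index the first halves by the $u_i$ and the second halves by the $v_i$.

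The joint law of all these halves does not depend on $\pi,\pi'$, which specify only how they are joined. The event that $\Delta\ne0$ and all runs are regular is determined by the halves, and so is the value of $\Delta$ on that event. Hence these patterns contribute the same amount $c_n$ for every $\pi,\pi'$. This proves (13).

## Appendix 2: Constructing a Long Chain

We prove equation (12), assuming $\alpha_1+\alpha_2>1$. Condition on the nodes of the road, and reveal turns, responses and false heads only as they are needed.

A *move* from a road node goes backwards along one or more true arcs. It then follows a false path, with interior off the road, to a road node. Given integers $h\le t$, a *detour* is a sequence of $h$ consecutive moves with $t$ true arcs, $t$ false arcs and gain at least one.

*An ideal model.* Suppose first that every false arc leads to a new node. With probability $\delta$ this is a road node, with its own $t$ true arcs behind it. Consider all sequences of $h$ moves with $t$ arcs of each kind from a given road node. As in Theorem 8, the expected sum of $e^{\text{gain}/2}$ over them is

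$$\Big\{\binom{t-1}{h-1}\alpha_1^h\alpha_2^{t-h}\Big\}^2.\tag{14}$$

The expressions in braces sum over $h$ to $\alpha_1(\alpha_1+\alpha_2)^{t-1}$. So for the best $h$, the quantity (14) grows exponentially with $t$.

Normalize the terms of this expected sum to a probability distribution. Pair the true and false arcs that have the same tail, and pair the remaining true and false arcs arbitrarily. Given the lengths of the moves, the pairs are independent, and the two members of each pair are exchangeable. All responses are independent with law $\sqrt{P_{on}P_{off}}/\beta_0$.

The gain is thus a sum of $t$ independent, bounded, symmetric variables. Their variances are bounded below because $P_{on}\ne P_{off}$. By the central limit theorem, the gain lies in $[1,C\sqrt t]$ with probability at least $1/4$ for large $t$. So the expected number of detours is at least $\frac14e^{-C\sqrt t}$ times (14). Fix $t$ and $h$ for which this is at least 3.

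*The actual graph.* We keep a set of *used* nodes. An off-road node is *available* if it is unused. A road node $x_b$ is available if $b\ge t$ and $x_{b-t},\dots,x_b$ are all unused. When we reach an available node we mark it as used, together with its $t$ predecessors if it is on the road.

To *process* a road node, reveal the arcs needed to list its detours. If some false arc leads to an unavailable node, abandon the attempt and produce no children. Otherwise the last nodes of the detours become its *children* and wait to be processed. The arcs leaving their $t$ predecessors are still unrevealed.

There is a constant $C_0$ bounding the numbers of arcs revealed, nodes used and children produced in one attempt, including the nodes needed for a new root. While at most $\epsilon n$ nodes are used, a false arc leads to an unavailable node with probability at most $(t+1)\epsilon+o(1)$. So the attempt can be coupled to the ideal model except with probability $O(\epsilon)+o(1)$. For small $\epsilon$, the conditional mean number of children is at least 2.

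We now use depth-first search, as in [1]. Make $\lfloor\epsilon n/C_0\rfloor$ attempts, always processing the most recent waiting node. Whenever no node is waiting, take an available road node as a new root. One exists if $\epsilon$ is small.

Each attempt increases the number of waiting nodes by at least one on average. At the finish, all the waiting nodes are children of nodes on a single line of descent, and each node has at most $C_0$ children. So the expected number of detours on that line is $\Omega(n)$.

Remove from $X$ the true arcs of these detours, and add all their false arcs except the very last. If there are no detours, simply remove $e_N$. The resulting set $Y$ has $N-1$ arcs with distinct tails and distinct heads. Its only possible starts are $x_0$ and the root of the line. Each detour gains at least one, and the omitted arc has bounded reward. This proves (12).

## References

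[1] M. Ajtai, J. Komlós and E. Szemerédi. "The longest path in a random graph". *Combinatorica* 1. 1981.

[2] E. Arias-Castro, E.J. Candès, H. Helgason and O. Zeitouni. "Searching for a trail of evidence in a maze". *Annals of Statistics* 36. 2008.

[3] V. Bagaria, J. Ding, D. Tse, Y. Wu and J. Xu. "Hidden Hamiltonian cycle recovery via linear programming". *Operations Research* 68. 2020.

[4] P. Cheeseman, B. Kanefsky and W. Taylor. "Where the really hard problems are". In *Proc. IJCAI*. 1991.

[5] J.M. Coughlan and A.L. Yuille. "Bayesian A\* tree search with expected O(N) convergence rates for road tracking". Smith-Kettlewell Eye Research Institute. 1998.

[6] T.M. Cover and J.A. Thomas. **Elements of Information Theory**. Wiley. 1991.

[7] J. Ding, Y. Wu, J. Xu and D. Yang. "The planted matching problem: sharp threshold and infinite-order phase transition". arXiv:2103.09383. 2021.

[8] R.G. Gallager. "A simple derivation of the coding theorem and some applications". *IEEE Trans. Information Theory* 11. 1965.

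[9] J. Gaudio, C. Sandon, J. Xu and D. Yang. "Finding planted cycles in a random graph". arXiv:2511.04058. 2025.

[10] D. Geman and B. Jedynak. "An active testing model for tracking roads in satellite images". *IEEE Trans. PAMI* 18. 1996.

[11] Z. Hou and J. Liu. "Recovery thresholds for hidden weighted sparse graphs". arXiv:2606.14335. 2026.

[12] I.M. Jacobs and E.R. Berlekamp. "A lower bound to the distribution of computation for sequential decoding". *IEEE Trans. Information Theory* 13. 1967.

[13] F. Jelinek. "Fast sequential decoding algorithm using a stack". *IBM Journal of Research and Development* 13. 1969.

[14] R.M. Karp. "A patching algorithm for the nonsymmetric traveling-salesman problem". *SIAM Journal on Computing* 8. 1979.

[15] S.W.P. Kim and A. Lamacraft. "The planted directed polymer: inferring a random walk from noisy images". arXiv:2404.07263. 2024.

[16] L. Massoulié, L. Stephan and D. Towsley. "Planting trees in graphs, and finding them back". In *Proc. COLT*. 2019.

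[17] J. Plesník. "The NP-completeness of the Hamiltonian cycle problem in planar digraphs with degree bound two". *Information Processing Letters* 8. 1979.

[18] A.J. Viterbi. "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm". *IEEE Trans. Information Theory* 13. 1967.

[19] A.L. Yuille and J.M. Coughlan. "Fundamental limits of Bayesian inference: order parameters and phase transitions for road tracking". *IEEE Trans. PAMI* 22. 2000.
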